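\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Exact Limits of Suboptimal Control for Double Integrators with Unknown Forcing of Bounded Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The closest possible approach to the quadratic-cost optimal solution is determined for a double integrator forced by an unknown bounded function of time with a bounded rate. The smallest vicinity of that solution and the least worst-case average excess cost are found in closed form over all causal controllers. With a noise-free position measurement and a suitably tuned observer, one additional term lets the active disturbance rejection controller (ADRC) approach both limits. Regulation to the origin loses a factor of two in position and velocity error, and at least $32/\pi^2$ in excess cost. For controllable single-input linear systems of any order with matched forcing, a finite-dimensional linear time-invariant controller is shown to attain the least excess cost if and only if the Nehari bound is tight. When the largest Hankel singular value is simple, tightness is equivalent to one explicit inequality. Three examples illustrate the results.
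\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{controller} that cancels an unknown load pays for all of it. A positioning stage under a drifting force, or a spacecraft holding station against a varying perturbation, can save effort by yielding to the load a little. How far it should yield depends on what the load will do next. Some loss of optimality is therefore unavoidable, however well the present load is estimated.

The active disturbance rejection controller (ADRC) estimates the unknown dynamics with an extended state observer and cancels it \cite{zheng,guo}. Shakouri and Emami \cite{source} asked for an output feedback that brings a second-order system, whose unknown dynamics has a bounded rate, to the vicinity of an optimal solution. They assess their suboptimal ADRC (S-ADRC) through the residuals of the necessary conditions for optimality. This leaves open how large the vicinity is, how small any controller could make it, and how much cost must be lost.

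Comparison with an optimum that knows the future is the subject of regret-optimal control. For disturbances of bounded energy, Sabag et al.\ \cite{sabag} reduce the discrete-time problem to a Nehari problem and prove that a linear controller is best among all causal ones. Goel and Hassibi \cite{goel} measure the regret against the energy of the increments of the disturbance. Under a bound that holds at every instant, such results give only upper estimates, since their extremal signals need not have constant magnitude. Didier et al.\ \cite{didier} treat pointwise bounds by a semidefinite program over linear controllers, which is accurate within a factor $2/\pi$. We know of no exact value over all causal controllers in this setting, and of no test for when a linear controller attains it.

In this letter, we answer these questions when the unknown term is a function of time. For the double integrator, we find the smallest vicinity and the least average excess cost for all positive weights. One controller approaches both: it cancels an extrapolation of the extended state. The cost bound is matched by a random triangular wave, whose construction rests on an inequality between the optimal gains. For single-input systems of any order, we prove that either the Nehari controller is optimal or no finite-dimensional linear time-invariant controller is. When the largest Hankel singular value is simple, an explicit test decides which case occurs. The reduction to a Nehari problem follows \cite{sabag}. The lower bounds, the vicinity theorem, and this characterization are the contributions of the letter.

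\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the norm of $L^1(0,\infty)$, $*$ for convolution, and $D=\dd/\dd t$. The long-run average of $v$ is $\langle v\rangle=\limsup_{T\to\infty}T^{-1}\int_0^Tv\,\dd t$. The letter $C$ denotes a positive constant that may change from line to line. Signals given for $t\geq0$ are extended by zero.

Let $G(s)$ be proper and rational with no imaginary poles, and let $\|G\|_\infty$ be the supremum of $|G|$ on the imaginary axis. For bounded $w$, we denote by $Gw$ the bounded response of $G$. Its stable poles act on the past of $w$ and its unstable poles act on the future. Both kernels decay exponentially, so Plancherel's theorem gives, uniformly in $T$ and $|w|\leq1$,
\begin{equation}\label{eq:planch}
\int_0^T(Gw)^2\dd t\leq\|G\|_\infty^2\int_0^Tw^2\dd t+\OO(1),
\end{equation}
with equality if $|G|$ is constant on the imaginary axis.

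\subsection{Problem statement}

The system of interest is
\begin{equation}\label{eq:sys}
\dot x_1=x_2,\qquad \dot x_2=f+gu,\qquad y=x_1.
\end{equation}
It is a special case of
\begin{equation}\label{eq:gen}
\dot x=Ax+B(f+gu),
\end{equation}
where $u$ is scalar and $(A,B)$ is a known controllable pair.

\begin{assumption}\label{ass}
The constant $g\neq0$ is known. The unknown $f$ belongs to the set $\mathcal F$ of bounded functions of $t\geq0$ with Lipschitz constant at most $\varphi>0$. We write $w=\dot f$.
\end{assumption}

In \cite{source}, $f$ may also depend on $x$ and $u$. For smooth $f$, one then has $\dot f=f_t+f_{x_1}x_2+f_{x_2}(f+gu)+f_u\dot u$. A rate bound that is valid for all states and input signals forces $f_u$, $f_{x_2}$, and $f_{x_1}$ to vanish in turn, which leads to Assumption \ref{ass}. If the bounds hold only along the closed-loop trajectory, our upper estimates apply to the realized signal $f(t)$. The benchmark is then the optimum for that signal, which may differ from the optimum of the nonlinear plant.

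For $Q\succ0$ and $r>0$, let
\begin{equation}
J_T=\frac12\int_0^T(x^\top Qx+ru^2)\,\dd t,\qquad \kappa=\frac{r}{2g^2},
\end{equation}
with $Q=\mathrm{diag}(q_1,q_2)$ for system \eqref{eq:sys}. Fix $x(0)$, and let $J_T^*$ be the minimum of $J_T$ when $f$ is known in advance. The \textit{optimal solution} $x^*$ is the bounded trajectory from $x(0)$ that minimizes every $J_T$ among trajectories with the same endpoints. It exists and is unique by Lemma \ref{lem:red} below.

A \textit{controller} is any measurable rule that assigns $u(t)$ from $x(0)$ and the restriction of $f$ to $[0,t]$, with $u$ locally square integrable. This includes nonlinear, adaptive, and time-varying output feedback. Its \textit{excess cost}, and the best guarantee on it, are
\begin{equation}
R(f)=\limsup_{T\to\infty}\frac{J_T-J_T^*}{T},\quad
R^*=\inf_{\text{controllers}}\ \sup_{f\in\mathcal F}R(f).
\end{equation}

\begin{problem}\label{prob}
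Under Assumption \ref{ass}, find the smallest set to which a controller can make $x-x^*$ converge for every $f$, find $R^*$, and approach both by output feedback.
\end{problem}

\section{Results}

For system \eqref{eq:sys}, the gains of the linear quadratic regulator are
\begin{equation}\label{eq:gains}
p=|g|\sqrt{q_1/r},\qquad d=\sqrt{2p+g^2q_2/r}.
\end{equation}
Put $\Delta(s)=s^2+ds+p$, and let $\gamma(t)$ be the impulse response of $1/\Delta$. We estimate $x_1$, $x_2$, and $x_3=f$ by the linear extended state observer of \cite{guo,source},
\begin{equation}\label{eq:leso}
\left\{\begin{array}{lcl}
\dot{\hat x}_1&=&\hat x_2+(\alpha_1/\varepsilon)(y-\hat x_1),\\
\dot{\hat x}_2&=&\hat x_3+(\alpha_2/\varepsilon^2)(y-\hat x_1)+gu,\\
\dot{\hat x}_3&=&(\alpha_3/\varepsilon^3)(y-\hat x_1).
\end{array}\right.
\end{equation}
Here $0<\varepsilon<1$, and the denominator of
\[
L(s)=\frac{\alpha_3}{s^3+\alpha_1s^2+\alpha_2s+\alpha_3}
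\]
is Hurwitz. The proposed control law is
\begin{equation}\label{eq:law}
u=-\frac1g\left(p\hat x_1+d\hat x_2+\hat x_3+\frac{\alpha_3}{2d\varepsilon^3}(y-\hat x_1)\right).
\end{equation}

\begin{remark}
The last two terms in the parentheses equal $\hat x_3+\dot{\hat x}_3/(2d)$. Thus \eqref{eq:law} cancels the extended state extrapolated by $1/(2d)$ time units. It needs no additional observer state and no knowledge of $\varphi$. Deleting the last term gives a conventional ADRC. That term has a gain of order $\varepsilon^{-3}$, and our analysis assumes that $y$ is free of noise.
\end{remark}

\subsection{The Smallest Vicinity}

Define the compact convex set
\begin{equation}
\mathcal S=\left\{\frac1{2d}\int_0^\infty\begin{bmatrix}-\gamma(\tau)\\ \dot\gamma(\tau)\end{bmatrix}w(\tau)\,\dd\tau:\ |w|\leq\varphi\right\}.
\end{equation}
Its half-widths along the two axes are $\varrho_1=\varphi\|\gamma\|_1/(2d)$ and $\varrho_2=\varphi\|\dot\gamma\|_1/(2d)$. A controller is said to \textit{regulate within} $\delta$ if $\limsup_{t\to\infty}\|x(t)\|\leq\delta$ for every $f\in\mathcal F$.

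\begin{theorem}\label{th:vic}
For system \eqref{eq:sys} under Assumption \ref{ass}:
\begin{enumerate}
\item The scheme \eqref{eq:leso}, \eqref{eq:law} satisfies
\[
\limsup_{t\to\infty}\dist(x-x^*,\mathcal S)\leq C\varphi\varepsilon
\]
for all initial conditions and all $f\in\mathcal F$, where $C$ depends only on $p$, $d$, and the $\alpha_i$.
\item If a controller and a nonempty compact set $\mathcal N$ satisfy $\dist(x-x^*,\mathcal N)\to0$ for all $f\in\mathcal F$, then $\mathcal N$ contains a translate of $\mathcal S$.
\item A controller that regulates within $\delta$ has
\[
\sup_{f\in\mathcal F}\limsup_{t\to\infty}|x_i-x_i^*|\geq2\varrho_i-\delta,\quad i=1,2.
\]
\end{enumerate}\hfill$\bullet$
\end{theorem}

Hence no increase in the observer gain can shrink the vicinity to a point. The third property applies to the ADRC and the S-ADRC with any admissible gains, for which $\delta\to0$ as $\varepsilon\to0$ \cite{zheng}, \cite[Thm.~1]{source}.

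\subsubsection*{Proof of Theorem \ref{th:vic}}
We begin by turning the control problem for the general system \eqref{eq:gen} into a prediction problem. Let $P\succ0$ be the stabilizing solution of
\[
A^\top P+PA-PBB^\top P+\bar Q=0,\qquad \bar Q=g^2Q/r.
\]
Put $K=B^\top P$, $A_c=A-BK$, and $h(t)=-KA_c^{-1}e^{A_ct}B$. Let $H$ be the Laplace transform of $h$, and define
\begin{equation}\label{eq:z}
z(t)=\int_0^\infty h(\tau)w(t+\tau)\,\dd\tau,\quad\text{i.e.,}\quad z=H(-s)w.
\end{equation}
Every input can be written as
\begin{equation}\label{eq:zhat}
gu=-Kx-h(0)f-\hat z,
\end{equation}
and $u$ is causal in $f$ exactly when $\hat z$ is. The next lemma is the classical completion of squares \cite{anderson,sabag}, with the boundary terms estimated.

\begin{lemma}\label{lem:red}
The optimal solution is unique and is given by $\hat z=z$. For every input, $R(f)=\kappa\langle(z-\hat z)^2\rangle$.\hfill$\bullet$
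\end{lemma}

\begin{IEEEproof}
The function $\eta(t)=\int_0^\infty e^{A_c^\top\tau}PBf(t+\tau)\dd\tau$ is bounded and satisfies $\dot\eta=-A_c^\top\eta-PBf$. Integration by parts gives $B^\top\eta=h(0)f+z$. For $W=x^\top Px+2\eta^\top x$, differentiation gives
\begin{multline}\label{eq:square}
x^\top\bar Qx+(gu)^2+\dot W\\=(z-\hat z)^2+2fB^\top\eta-(B^\top\eta)^2.
\end{multline}
Thus $\hat z=z$ yields an optimal solution $x^*$, with input $u^*$. For another input, put $e=x-x^*$ and
\[
I_T=\int_0^T\left(e^\top\bar Qe+g^2(u-u^*)^2\right)\dd t.
\]
Integrating $D\|e\|^2$ gives $\|e(T)\|^2\leq CI_T$. Apply \eqref{eq:square} to $e$ with $f=0$, and then to $x$ and $x^*$, to obtain
\begin{align}
\int_0^T(z-\hat z)^2\dd t&=I_T+e(T)^\top Pe(T),\label{eq:IT}\\
\frac{J_T(x)-J_T(x^*)}{\kappa}&=I_T-2\left[(Px^*+\eta)^\top e\right](T).\nonumber
\end{align}
The last expression is $I_T+\OO(\sqrt{I_T})$. Therefore $J_T^*=J_T(x^*)+\OO(1)$ and $R(f)=\kappa\limsup I_T/T$. If this is infinite, \eqref{eq:IT} proves the formula. Otherwise, $[T,T+\sqrt T]$ contains a time $T'$ with $\|e(T')\|^2=\OO(\sqrt T)$. Then $I_T\leq\int_0^T(z-\hat z)^2\dd t\leq I_{T'}+\OO(\sqrt T)$, and the formula follows.

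Finally, if $x$ is also optimal, then $e$ is bounded and minimizes $I_T$ for its endpoints. Controllability gives $I_T\leq C\|e(T)\|^2$ for $T\geq1$. Hence $I_\infty<\infty$, so $\liminf\|e(T)\|=0$ and $I_\infty=0$.
\end{IEEEproof}

For system \eqref{eq:sys}, we have $K=[p,\ d]$, $h=\dot\gamma$, and $H=s/\Delta$. Equation \eqref{eq:zhat} becomes $\Delta(D)x_1=-\hat z$. Let $\zeta(t)=\int_0^\infty\gamma(\tau)w(t+\tau)\dd\tau$. Then $z=-\dot\zeta$ and $w=\ddot\zeta-d\dot\zeta+p\zeta$, so that
\begin{equation}\label{eq:key}
z-\frac{w}{2d}=-\frac{1}{2d}\Delta(D)\zeta.
\end{equation}
Let $x^\circ$ be the response to $\hat z=w/(2d)$. This is a controller, since $w$ is almost everywhere the left derivative of $f$. By \eqref{eq:key}, $\Delta(D)$ annihilates $x_1^\circ-x_1^*+\zeta/(2d)$. Consequently,
\begin{equation}\label{eq:split}
x^\circ-x^*=e^\circ+\oo(1),\qquad e^\circ=\frac1{2d}\begin{bmatrix}-\zeta\\ z\end{bmatrix}\in\mathcal S.
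\end{equation}
Note that $x^\circ(t)$ depends only on the past of $w$, and $e^\circ(t)$ only on its future.

Let $\tilde x_i=x_i-\hat x_i$. In the time $t/\varepsilon$, the variables $\tilde x_i/\varepsilon^{4-i}$ obey a stable linear system driven by $w$ and independent of $\varepsilon$ and $u$. Hence $\limsup\|\tilde x\|\leq C\varphi\varepsilon$ and
\[
\dot{\hat x}_3=w-\dot{\tilde x}_3=L(\varepsilon s)w+\oo(1).
\]
The law \eqref{eq:law} corresponds to
\begin{equation}\label{eq:lawz}
\hat z=\dot{\hat x}_3/(2d)-\upsilon,\qquad \upsilon=p\tilde x_1+d\tilde x_2+\tilde x_3.
\end{equation}
Thus $\Delta(D)(x_1-x_1^\circ)=\upsilon+\dot{\tilde x}_3/(2d)$. The filters $1/\Delta$, $s/\Delta$, and $s^2/\Delta$ are proper and stable, so $\limsup\|x-x^\circ\|\leq C\varphi\varepsilon$. With \eqref{eq:split}, this proves the first property.

Suppose that $\mathcal N$ contains no translate of $\mathcal S$. The function $\bar x\mapsto\max_{e\in\mathcal S}\dist(\bar x+e,\mathcal N)$ is positive, continuous, and coercive, so it has a minimum $2\epsilon>0$. Choose $M$ with $(\varphi/d)\int_M^\infty(|\gamma|+|\dot\gamma|)\dd\tau\leq\epsilon$, and put $t_j=2jM$. We construct $f$ by induction from $f(0)=0$.

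Once $f$ is fixed on $[0,t_j]$, so is $\bar x=x(t_j)-x^\circ(t_j)$. Select $e\in\mathcal S$ with $\dist(\bar x+e,\mathcal N)\geq2\epsilon$. On $[t_j,t_j+M]$, let $w$ follow a signal that generates $e$. On $[t_j+M,t_{j+1}]$, repeat this segment with the opposite sign. Then $f(t_{j+1})=0$, so the resulting $f$ lies in $\mathcal F$, and $\|e^\circ(t_j)-e\|\leq\epsilon$. By \eqref{eq:split}, $\dist(x-x^*,\mathcal N)\geq\epsilon-\oo(1)$ at the times $t_j$. This proves the second property.

Equation \eqref{eq:split} also gives
\begin{align*}
2dx_1^*(t)&=\int_0^\infty\gamma(\tau)[w(t+\tau)-w(t-\tau)]\dd\tau+\oo(1),\\
-2dx_2^*(t)&=\int_0^\infty\dot\gamma(\tau)[w(t+\tau)+w(t-\tau)]\dd\tau+\oo(1).
\end{align*}
On a long window, take $w=\pm\varphi$ with the sign of the $i$th two-sided kernel, and repeat the window with alternating signs. Then $f\in\mathcal F$, and $\limsup|x_i^*|$ is as close to $2\varrho_i$ as desired. The third property follows.\done

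\subsection{The Least Excess Cost}

The same control law settles the second part of Problem \ref{prob}.

\begin{theorem}\label{th:cost}
For system \eqref{eq:sys} under Assumption \ref{ass}, and all $q_1,q_2,r>0$:
\begin{enumerate}
\item The least worst-case excess cost is
\begin{equation}
R^*=\frac{r\varphi^2}{8g^2d^2}.
\end{equation}
\item If $\|L\|_\infty\leq1$, the scheme \eqref{eq:leso}, \eqref{eq:law} satisfies $R(f)\leq(1+C\varepsilon)R^*$ for all $f\in\mathcal F$, where $C$ depends only on $p$, $d$, and the $\alpha_i$.
\item A controller that regulates within $\delta$ has
\[
\sup_{f\in\mathcal F}R(f)\geq\frac{32}{\pi^2}R^*-2\kappa\varphi\delta.
\]
\end{enumerate}\hfill$\bullet$
\end{theorem}

The condition on $L$ holds for the tuning $\alpha_1=\alpha_2=3$, $\alpha_3=1$ used in \cite{source}.

\subsubsection*{Proof of Theorem \ref{th:cost}}
By Lemma \ref{lem:red} and scaling, we may take $\varphi=1$. The lower bound comes from a random forcing whose best predictor can be computed. The following lemma holds for the general system \eqref{eq:gen}.

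\begin{lemma}\label{lem:low}
Let $N$ be proper, stable, and rational, with $|H(-s)-N(s)|$ equal to a constant $\sigma$ on the imaginary axis. Suppose that a right-continuous process $w(t)\in\{-1,1\}$, adapted to a filtration $\mathcal G_t$, satisfies for all $t,\tau\geq0$
\begin{subequations}
\begin{align}
|\E[w(t+\tau)\mid\mathcal G_t]|&\leq Ce^{-\tau/C},\label{eq:mix}\\
\E[z(t)\mid\mathcal G_t]&=(Nw)(t).\label{eq:pred}
\end{align}
\end{subequations}
Then $R^*=\kappa\sigma^2$, and $\hat z=Nw$ attains it.\hfill$\bullet$
\end{lemma}

\begin{IEEEproof}
The upper bound follows from \eqref{eq:planch} and Lemma \ref{lem:red}. For the lower bound, the primitive of $w$ must first be made bounded. Fix $M\geq1$. On each block $[jM,(j+1)M]$, put $F(t)=\int_{jM}^tw$, and let $f_M(t)$ be $F(t)$ clipped to $\pm((j+1)M-t)$. Then $f_M$ is adapted and every path lies in $\mathcal F$.

By \eqref{eq:mix}, $\E F(t)^2\leq CM$. Chebyshev's inequality bounds the expected time per block during which $\dot f_M\neq w$ by $\int_0^M\min\{1,CM/\tau^2\}\dd\tau=\OO(\sqrt M)$. If $z_M=H(-s)\dot f_M$, it follows that $\langle\E|z-z_M|\rangle\leq C/\sqrt M$.

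Run any controller on $f_M$, and clip its $\hat z$ to $\pm\|h\|_1$, which can only reduce $|z_M-\hat z|$. Since $\hat z(t)$ is $\mathcal G_t$-measurable, \eqref{eq:pred} gives $\E(z-\hat z)^2\geq\E(z-Nw)^2$. The time average of the right-hand side tends to $\sigma^2$ by \eqref{eq:planch}. These signals are uniformly bounded, so Fatou's lemma yields $\E R(f_M)\geq\kappa(\sigma^2-C/\sqrt M)$. Let $M\to\infty$.
\end{IEEEproof}

Take $N=1/(2d)$. Then
\[
H(-s)-N=-\frac1{2d}\frac{\Delta(s)}{\Delta(-s)},
\]
so $\sigma=1/(2d)$. The gains \eqref{eq:gains} satisfy $d^2>2p$, which makes the rates
\begin{equation}\label{eq:rates}
\lambda_{0},\lambda_1=\tfrac12\left(d\pm\sqrt{d^2-2p}\right)
\end{equation}
real and positive. Consider the Markov chain $0\to1\to2\to3\to0$ that leaves even states at rate $\lambda_0$ and odd states at rate $\lambda_1$, with its natural filtration. Let $w=1$ in states $0,1$ and $w=-1$ in states $2,3$.

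Let $m_i(\tau)$ be the mean of $w(\tau)$ from state $i$. Then $m_{i+2}=-m_i$ and
\[
\dot m_0=\lambda_0(m_1-m_0),\qquad \dot m_1=-\lambda_1(m_0+m_1).
\]
The characteristic polynomial of this system is
\[
s^2+(\lambda_0+\lambda_1)s+2\lambda_0\lambda_1=\Delta(s),
\]
which proves \eqref{eq:mix}. Both $\gamma$ and $\bar m_i(\tau)=-\int_\tau^\infty m_i$ are annihilated by $\Delta(D)$ for $\tau>0$. Hence
\[
D(\dot\gamma m_i+p\gamma\bar m_i)=-2d\,\dot\gamma m_i.
\]
Integration, with $\gamma(0)=0$ and $\dot\gamma(0)=1$, gives $\int_0^\infty\dot\gamma m_i\,\dd\tau=m_i(0)/(2d)$. This is \eqref{eq:pred}, and Lemma \ref{lem:low} proves the first property.

By \eqref{eq:lawz}, the proposed scheme has $z-\hat z=G_\varepsilon w+\upsilon+\oo(1)$, where $G_\varepsilon=H(-s)-L(\varepsilon s)/(2d)$. On the imaginary axis, $|H|^2=\mathrm{Re}\,H/d$, and therefore
\[
|G_\varepsilon|^2=\frac{|L(\varepsilon s)|^2}{4d^2}+\frac1d\,\mathrm{Re}\left[H(s)(1-L(\varepsilon s))\right].
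\]
The bracket is at most $\varepsilon\|sH\|_\infty\|(1-L)/s\|_\infty$ in modulus. Since $\limsup|\upsilon|\leq C\varepsilon$, the second property follows from \eqref{eq:planch}.

For the third property, $\Delta(D)x_1=-\hat z$ and the equations for $\zeta$ give $D(p\zeta x_1-zx_2)=wx_2+z\hat z$. If the controller regulates within $\delta$, then
\[
\langle(z-\hat z)^2\rangle\geq\langle z^2+2wx_2\rangle\geq\langle z^2\rangle-2\delta.
\]
Take $w=\mathrm{sgn}\sin(\sqrt p\,t)$. Its fundamental has mean square $8/\pi^2$, and $|H|=1/d$ at that frequency. Thus $\langle z^2\rangle\geq8/(\pi d)^2$.\done

\subsection{Systems of Arbitrary Order}

We now ask for which systems \eqref{eq:gen} such an exact result persists. Call a controller \textit{linear} if $\hat z=Nw$ with $N$ proper, stable, and rational. This covers, up to a decaying transient, every stabilizing finite-dimensional linear time-invariant law driven by $x$, $f$, and $\dot f$ whose worst-case excess cost is finite. Indeed, such a law gives $\hat z=Nw+\mathrm{const}\cdot f+\oo(1)$, and constant forcings show that the constant is zero.

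Since $\dot h(0)=-B^\top PB\neq0$, the function $H$ is nonzero. Let $a(s)$ be its monic denominator in lowest terms, of degree $n$. The Hankel operator
\[
(\Gamma v)(t)=\int_0^\infty h(t+\tau)v(\tau)\,\dd\tau
\]
is self-adjoint on $L^2(0,\infty)$ and has rank $n$. Let $\sigma=\|\Gamma\|$, and let $V$ be the Laplace transform of a real eigenfunction with eigenvalue $\pm\sigma$. Then $V=b/a$ with $\deg b<n$, and we scale $b$ to be monic. When $\sigma$ is a simple singular value, we show below that $b$ is Hurwitz of degree $n-1$. In that case,
\begin{equation}\label{eq:ck}
\frac{a(s)}{b(s)}=s+c-\int_0^\infty k(t)e^{-st}\dd t
\end{equation}
defines a number $c$ and an exponentially decaying function $k$.

\begin{theorem}\label{th:gen}
For system \eqref{eq:gen} under Assumption \ref{ass}, we have $R^*\leq\kappa\sigma^2\varphi^2$, and the following are equivalent:
\begin{enumerate}
\item[(a)] Some linear controller attains $R^*$.
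\item[(b)] $R^*=\kappa\sigma^2\varphi^2$.
\end{enumerate}
If $\sigma$ is a simple singular value, they are also equivalent to:
\begin{enumerate}
\item[(c)] $\|k\|_1\leq c$.
\end{enumerate}\hfill$\bullet$
\end{theorem}

Under an energy bound, the Nehari controller is always optimal \cite[Thm.~3]{sabag}. Here, when (c) fails, it is strictly suboptimal and no other linear controller is optimal either. The double integrator has a double singular value, so Theorem \ref{th:cost} does not follow from (c).

\subsubsection*{Proof of Theorem \ref{th:gen}}
Take $\varphi=1$. We use the scalar rational Nehari theorem in the following form.

\begin{lemma}[see {\cite{aak}, \cite[Ch.~6]{francis}}]\label{lem:neh}
Every proper stable rational $N$ satisfies $\|H(-s)-N\|_\infty\geq\sigma$. Exactly one, denoted by $N_0$, attains equality. For every eigenfunction with eigenvalue $\pm\sigma$,
\begin{equation}\label{eq:aak}
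H(-s)-N_0(s)=\pm\sigma V(-s)/V(s).
\end{equation}\hfill$\bullet$
\end{lemma}

With \eqref{eq:planch}, this proves $R^*\leq\kappa\sigma^2$ and (b)$\Rightarrow$(a).

Next, let $\sigma$ be simple. Suppose that $U$ is rational and that $V(s)U(s)$ and $V(s)U(-s)$ are both stable and strictly proper. The operator $\Gamma$ sends a transform $X(s)$ to the stable part of $H(s)X(-s)$. By \eqref{eq:aak}, it therefore sends each of these two functions to $\pm\sigma$ times the other. Simplicity forces $U$ to be constant. The choice $U=s$ excludes $\deg b<n-1$. The choice $U=1/(s-s_0)$ excludes a zero $s_0$ of $b$ with $\mathrm{Re}\,s_0\geq0$, since imaginary zeros occur in conjugate pairs. This justifies \eqref{eq:ck}.

The necessity statements use a least favorable law, a familiar device in robust filtering \cite{kassam}. Let $\Omega$ be the unit ball of $L^\infty(\mathbb R)$ with its weak-$*$ topology. It is compact and metrizable, and time shifts act continuously on it. We represent its elements by $w(t)=\limsup_{j\to\infty}j\int_{t-1/j}^tw$, and let $\mathcal G_t$ be generated by the past up to $t$. Under any stationary law, $w$ is continuous in mean square, because translation is continuous in $L^2_{\mathrm{loc}}$.

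\begin{lemma}\label{lem:lf}
Suppose that $\hat z=Nw$ is linear and attains $R^*$, and put $G=H(-s)-N$. Then the maximum of $\E(Gw)^2$ over stationary laws on $\Omega$ is $R^*/\kappa>0$. Under some maximizing law, almost surely for each $t$,
\begin{equation}\label{eq:lf}
|w(t)|=1,\qquad \E[(Gw)(t)\mid\mathcal G_t]=0.
\end{equation}\hfill$\bullet$
\end{lemma}

\begin{IEEEproof}
A continuous function $\Theta$ of the past defines the controller $\hat z(t)=\Theta(w(t+\cdot))$. Limit points of time averages along a path are stationary laws. Hence
\[
R^*/\kappa\leq\inf_\Theta\max_{\text{laws}}\E(z(0)-\Theta)^2.
\]
The stationary laws form a compact convex set. The objective is continuous in each argument, affine in the law, and convex in $\Theta$. Sion's theorem \cite{sion} thus allows the infimum and maximum to be exchanged. Continuous functions of the past are dense in $L^2(\mathcal G_0)$, so some stationary law has $\E\,\mathrm{Var}(z(0)\mid\mathcal G_0)\geq R^*/\kappa$.

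On the other hand, every stationary law has $\E(Gw)^2\leq R^*/\kappa$. To see this, choose a path whose average of $(Gw)^2$ over $[0,M]$ is at least the mean. Repeating that segment with alternating signs gives an $f\in\mathcal F$ with $R(f)/\kappa\geq\E(Gw)^2-\OO(1/M)$. For the law found above, we obtain
\[
R^*/\kappa\leq\E\,\mathrm{Var}(z(0)\mid\mathcal G_0)\leq\E(z-Nw)^2\leq R^*/\kappa.
\]
This proves maximality and the second part of \eqref{eq:lf}.

Let $w_0$ be an independent stationary symmetric telegraph process with values $\pm1$. The process $w+(1-|w|)w_0$ is stationary and lies in $\Omega$. Its second term is uncorrelated with $w$ and has an integrable covariance, hence a spectral density. Since $G$ is rational and nonzero, this term increases $\E(Gw)^2$ unless $|w|=1$. Finally, $\E(Gw_0)^2>0$ gives $R^*>0$.
\end{IEEEproof}

Under this law, let $Y$ be bounded and $\mathcal G_t$-measurable. The continuous function $m(\tau)=\E[Yw(\tau)]$ satisfies
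\begin{equation}\label{eq:Gm}
|m|\leq\E|Y|,\qquad Gm=0\ \text{ on }(t,\infty).
\end{equation}

\textit{Proof of} (a)$\Rightarrow$(b). By \eqref{eq:Gm}, $m$ solves on $(t,\infty)$ the linear differential equation defined by the numerator of $G$. Its solution space is finite-dimensional and shift invariant, so $|\dot m|\leq C\E|Y|$ there. Taking for $Y$ the product of $w(t)$ and an arbitrary $\mathcal G_t$-measurable indicator, we find
\begin{equation}\label{eq:int}
\Prob(w(t+\tau)\neq w(t)\mid\mathcal G_t)\leq C\tau.
\end{equation}
This has three consequences.
\begin{enumerate}
\item[(i)] Almost surely, $w$ has finitely many switches on bounded intervals. Indeed, $\E\int_0^T|w(t+\tau)-w(t)|\dd t\leq2CT\tau$, so $w$ has locally bounded variation by Fatou's lemma.
\item[(ii)] Given $\mathcal G_t$, the probability of no switch in $[t,t+T)$ is at least $e^{-CT}$. This follows by iterating \eqref{eq:int} on dyadic grids.
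\item[(iii)] For each fixed $\theta>0$, almost surely no two switches are exactly $\theta$ apart. Indeed, $w$ changes across both a cell of length $\tau<\theta$ and its translate by $\theta$ with probability at most $C^2\tau^2$. Sum over the cells of a bounded interval and let $\tau\to0$.
\end{enumerate}
Switches occur with positive probability, since otherwise the past would determine $z$ and $R^*$ would vanish. By recurrence, almost every path with one switch has infinitely many.

Write $G(s)G(-s)=G(\infty)^2+\Psi(s)$. The filter $\Psi$ has an even integrable kernel $\psi$, analytic on $(0,\infty)$. Every stationary process $w'$ in $\Omega$ satisfies
\[
\E(Gw')^2=G(\infty)^2\,\E w'^2+\E[w'\,\Psi w'].
\]
Pulse-width modulation with an independent uniform phase approximates $w'$ in $\Omega$ by stationary $\pm1$ processes, and the last term converges along this approximation. As $|w|=1$, it follows that $w$ maximizes the last term alone. Differentiating it at $w$ in the direction $\mathrm{sgn}(\Psi w)-w$ gives $w\,\Psi w=|\Psi w|$ almost everywhere. The continuous function $\Psi w$ therefore vanishes at every switch.

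Let $w^t$ agree with $w$ up to $t$ and stay equal to $w(t)$ afterwards. Let $Z_t$ be the supremum of $|\Psi w^t|$ over the switches before $t$, or zero if there are none. On the event in (ii), we have $Z_t\leq2\int_T^\infty|\psi|$. But $Z_t$ is $\mathcal G_t$-measurable and that event has positive conditional probability, so the bound holds almost surely. Letting $T\to\infty$, we conclude that almost surely $Z_t=0$ for all rational $t$.

For consecutive switches $t_1<t_2$, choose rational times $t\in(t_1,t_2)$ and $t'$ just after $t_2$. Then $w^{t'}-w^t$ equals $\pm2$ after $t_2$ and zero before. Applying $\Psi$ and evaluating at $t_1$ gives
\[
\int_{t_2-t_1}^\infty\psi(\tau)\,\dd\tau=0.
\]
If $\psi\not\equiv0$, analyticity confines $t_2-t_1$ to a fixed countable set, contrary to (iii). Thus $\Psi=0$ and $|G|^2\equiv R^*/\kappa$ on the imaginary axis. Lemma \ref{lem:neh} now gives $R^*\geq\kappa\sigma^2$.

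\textit{Proof of} (b)$\Rightarrow$(c). If $k=0$, then $c=a(0)/b(0)>0$ and (c) holds. Otherwise, apply Lemma \ref{lem:lf} to $N_0$. By \eqref{eq:ck} and \eqref{eq:aak}, in the sense of distributions,
\[
a(-D)Gm=\pm\sigma\,b(-D)(\dot m+cm-k*m).
\]
The left-hand side vanishes on $(t,\infty)$. Nonzero solutions of $b(-D)v=0$ grow exponentially, whereas $\dot m+cm-k*m$ has a primitive of at most linear growth. Hence
\begin{equation}\label{eq:drift}
\dot m=k*m-cm\quad\text{on }(t,\infty).
\end{equation}
By continuity, this also holds for the right derivative at $t$.

Realize $k*w=C_k\xi$ by $\dot\xi=A_k\xi+B_kw$, where $A_k$ is Hurwitz and $\xi$ is the bounded solution. Let $\mu_\pm$ be the law of $\xi(0)$ restricted to the event $w(0)=\pm1$. Let $S_\pm$ be its compact support, and put $\lambda_\pm(\xi)=(c\mp C_k\xi)/2$.

Use \eqref{eq:drift} at $t=0$ with $Y=\chi(\xi(0))1_{\{w(0)=1\}}$ and $\chi\geq0$. Since $m(\tau)\leq m(0)$, we get $\lambda_+\geq0$ on $S_+$. Likewise, $\lambda_-\geq0$ on $S_-$. For smooth $\chi$, stationarity gives
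\begin{multline*}
0=\E\left[(\chi(\xi(\tau))-\chi(\xi(0)))(1+w(\tau))\right]\\
+\E\left[\chi(\xi(0))(w(\tau)-w(0))\right].
\end{multline*}
Divide by $2\tau$ and let $\tau\downarrow0$. Mean-square continuity and \eqref{eq:drift} yield
\[
\int\nabla\chi^\top(A_k\xi+B_k)\,\dd\mu_+=\int\chi\lambda_+\dd\mu_+-\int\chi\lambda_-\dd\mu_-.
\]
Let $\Phi_\pm^t$ be the flow of $\xi$ for $w=\pm1$, and let $\Lambda>0$ exceed $\lambda_+$ on $S_+$. For smooth compactly supported $\chi_0$, insert $\chi=\int_0^\infty e^{-\Lambda t}\chi_0\circ\Phi_+^t\,\dd t$. The result is
\[
\int\chi_0\,\dd\mu_+=\int\chi\,\dd\nu,\qquad\nu=(\Lambda-\lambda_+)\mu_++\lambda_-\mu_-\geq0.
\]
Taking $\chi_0\geq0$ supported outside $S_+$ shows that $S_+$ contains the forward $\Phi_+$-orbit of the support of $\nu$. Thus $S_+$ is forward invariant under $\Phi_+$ and contains $S_-\cap\{\lambda_->0\}$. The same holds with the signs exchanged.

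Along a $\Phi_-$-orbit in $S_-$, the function $\lambda_-$ is nonnegative and analytic in time, and it tends to $a(0)/(2b(0))>0$. It is therefore positive at arbitrarily small times. As $S_+$ is closed, $S_-\subseteq S_+$, and by symmetry $S_-=S_+$. This nonempty set is forward invariant under both flows, and $|C_k\xi|\leq c$ on it. From any of its points, a piecewise constant $\pm1$ input brings $C_k\xi$ arbitrarily close to $\|k\|_1$. This proves (c).

\textit{Proof of} (c)$\Rightarrow$(b). We use a continuous-time analogue of the binary autoregressive construction of Boufounos \cite{boufounos}. Start from $w(0)=1$, and let $w$ change sign with intensity
\[
\tfrac12\left(c-w(t)\,(k*w)(t)\right).
\]
By (c), this lies in $[0,c]$, so the process is obtained by thinning a Poisson process. In its natural filtration, $w(t)-\int_0^t(k*w-cw)\dd\tau$ is a martingale.

Fix $t$ and let $m(\tau)=\E[w(\tau)\mid\mathcal G_t]$. Then $\dot m+cm-k*m$ is a finite measure $\mu$ supported on $[0,t]$, and \eqref{eq:ck} gives $m=V\mu$. Hence $a(D)m=0$ on $(t,\infty)$, which together with $|m|\leq1$ proves \eqref{eq:mix}. By \eqref{eq:aak},
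\[
(H(-s)-N_0)m=\pm\sigma V(-s)\mu.
\]
The filter $V(-s)$ acts only on the future, so this function vanishes after $t$. Right continuity of the left-hand side gives \eqref{eq:pred} with $N=N_0$. Lemma \ref{lem:low} proves (b).\done

\begin{remark}
When (b) fails, Theorem \ref{th:gen} does not give the value of $R^*$. It also leaves open whether linear controllers of increasing order can approach $R^*$ without attaining it.
\end{remark}

\section{Examples}

The following examples are evaluated directly from the theorems.

\begin{example}
Take system \eqref{eq:sys} with $g=q_1=q_2=r=1$. Then $p=1$, $d=\sqrt3$, and $R^*=\varphi^2/24\approx0.042\varphi^2$. The rates \eqref{eq:rates} are $(\sqrt3\pm1)/2$. For $d^2<4p$, summing the half-waves of $\gamma$ gives
\[
\varrho_1=\frac{\varphi}{2pd}\coth\frac{\pi d}{2\sqrt{4p-d^2}},
\]
which is about $0.291\varphi$ here. With $L=1/(s+1)^3$, the proposed scheme approaches both values as $\varepsilon\to0$. In the same limit, the ADRC and the S-ADRC have a worst-case excess cost of at least $0.135\varphi^2$ and a worst-case position error of at least $0.582\varphi$ relative to $x^*$, whatever their gains.
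\end{example}

\begin{example}
Add a known spring, so that $\dot x_2=\rho x_1+f+gu$ with $\rho\neq0$. The characteristic polynomial of $A_c$ is $\Delta=s^2+ds+p$, where now $p^2=\rho^2+g^2q_1/r$ and $d^2=2(p+\rho)+g^2q_2/r$. We find
\[
H=\frac{p+\rho}{p}\,\frac{s+\theta}{\Delta},\qquad\theta=\frac{\rho d}{p+\rho}.
\]
We claim that a linear controller attains $R^*$ if and only if
\begin{equation}\label{eq:test}
9\theta^2-12d\theta+8p\leq0.
\end{equation}
If $\Delta(-\theta)=0$, then $n=1$ and $k=0$, so (c) holds. So does \eqref{eq:test}, which reads $\theta(\theta-4d)\leq0$ with $0<\theta<d$.

Otherwise $n=2$. The two eigenvalues of $\Gamma$ are not opposite, since its trace is $H(0)/2\neq0$. They are not equal, since \eqref{eq:aak} cannot hold for both $V=1/\Delta$ and $V=s/\Delta$. Thus $\sigma$ is simple and $b=s+\beta$ with $\beta>0$. By \eqref{eq:aak} and the stability of $N_0$, the polynomial $(s+\theta)(\beta-s)+\ell s(s+\beta)$ is a multiple of $\Delta$ for some real $\ell$. Comparing coefficients gives
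\begin{equation}\label{eq:beta}
\frac1\theta=\frac{p/\beta+d-\beta}{2p}.
\end{equation}
Also $c=d-\beta$ and $\|k\|_1=|\Delta(-\beta)|/\beta$. Condition (c) therefore says that $\beta$ lies in the possibly empty interval where $2\beta(d-\beta)\geq p$. The right-hand side of \eqref{eq:beta} decreases strictly with $\beta$ and equals $3/(4\beta)$ at the ends of that interval. Hence (c) holds exactly when $3\theta/4$ lies in the interval, which is \eqref{eq:test}.

The test fails for every restoring spring ($\rho<0$) and all weights. For fixed weights, it also fails for all small $\rho>0$. It holds for the linearized inverted pendulum with $\rho=g=q_1=q_2=r=1$, where $R^*=(3+2\sqrt2)\varphi^2/32$.
\end{example}

\begin{example}
For the triple integrator with $g=r=1$ and $Q=\mathrm{diag}(1,3,3)$, we have $H=s^2/(s+1)^3$. In the orthonormal basis $\sqrt2(s-1)^i/(s+1)^{i+1}$, $i=0,1,2$,
\[
\Gamma=\frac18\begin{bmatrix}-1&1&1\\1&1&0\\1&0&0\end{bmatrix}.
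\]
The unique eigenvalue of largest modulus is $-\vartheta/8$, where $\vartheta=2\cos(\pi/9)$, with eigenvector $[1,\ -1/(1+\vartheta),\ -1/\vartheta]^\top$. This gives $b\approx s^2+25.4s+6.76$ and $c\approx-22.4<0$. Therefore $R^*<\kappa\sigma^2\varphi^2$ and no linear controller attains $R^*$. Optimality of a linear law for all weights thus fails for the next longer chain of integrators.
\end{example}

\section{Conclusions}

The smallest vicinity of the optimal solution and the least average excess cost were determined for a double integrator with unknown bounded time-dependent forcing of bounded rate. Without measurement noise, both are approached by an ADRC that extrapolates its extended state by $1/(2d)$. For single-input systems of any order, a finite-dimensional linear time-invariant controller was shown to be optimal exactly when the Nehari bound is tight. An explicit test was obtained for the case of a simple largest singular value.

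The value of $R^*$ when the test fails remains open, as do the exact limits under measurement noise and for state-dependent unknown dynamics.

\end{document}
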